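# Dimension-Free Conditioning of Feedback Transformations to Modal Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Brunovsky form accelerates the Riccati recursion, but the transformation to it can be arbitrarily ill conditioned for systems bounded away from uncontrollability. We prove that the modal form gives the same order of speed-up without this defect. Every real controllable system at relative complex distance $\delta$ from uncontrollability admits a real feedback transformation that makes its state matrix block diagonal, with blocks of size at most two. The gain and condition number are $O(\delta^{-10}\log(2/\delta))$, independently of the numbers of states and inputs. The poles are chosen by the construction. Lower bounds limit further gains in conditioning and sparsity.

## 1. Introduction

A change of coordinates that makes a linear system sparse pays off at every stage of an optimal control problem. For $n$ states and $m\le n$ inputs, Yang et al. (2025) showed that one stage of the Riccati recursion takes $O(n^2m)$ operations in Brunovsky coordinates, instead of $O(n^3)$. The saving is usable only if the change of coordinates is well conditioned. Yang and Jones (2025) therefore parametrized Brunovsky transformations and minimized their condition numbers numerically. They obtained large improvements in experiments, but no a priori bound. This leaves a basic question: is there a sparse form that every system can reach by a well-conditioned feedback transformation, provided only that the system is not nearly uncontrollable?

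We show that there is. The Brunovsky form puts all poles at the origin. If the poles are left free, the state matrix can be diagonalized by feedback, with gain and condition number bounded by a fixed power of $1/\delta$. Here $\delta$ is the relative distance to uncontrollability. The bound contains neither $n$ nor $m$, the transformation is exact, and for real systems it can be taken real by allowing $2\times2$ blocks. If some feedback achieves a given decay rate with moderate gain and overshoot, the poles can be chosen to nearly achieve that rate, at a further polynomial cost.

Two lower bounds complete the picture. With constants allowed to depend on $n$, our bound is $1/\delta$ up to a logarithm, and no smaller exponent works for all $n$. Moreover, for $2\le m\le n$, any semialgebraic form reachable with a condition number bounded in terms of $n,m,\delta$ needs $nm-O(n+m^2)$ parameters. The modal form has $nm+n$, whereas the Brunovsky form has none.

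*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\kappa(T)=\|T\|\|T^{-1}\|$. The symbols $\operatorname{col}$ and $\operatorname{blkdiag}$ denote vertical and diagonal stacking, and $[V_\lambda]_\lambda$ denotes horizontal stacking. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.

## 2. Roadmap

0. Section 3 fixes the setting and reviews earlier work.
1. Section 4.1 shows that the eigenvectors assignable on a fixed grid of poles span the state space robustly, and extracts a complex basis from them.
2. Section 4.2 makes the transformation real, and Section 4.3 moves the poles into a disc.
3. Section 5 proves the lower bounds and compares the modal and Brunovsky forms.

## 3. Preliminaries

We consider a controllable system $x^+=Ax+Bu$ with $n$ states and $m$ inputs. The matrices may be real or complex.

### 3.1 Two Sparse Forms

A feedback transformation $(T,F,G)$, with $T$ and $G$ invertible, sets $\tilde x=Tx$ and $u=Fx+Gv$. It maps $(A,B)$ to
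$$\big(T(A+BF)T^{-1},\;TBG\big).$$
If $\operatorname{rank}B=m$, the image can be made a direct sum of integrator chains, whose lengths are the controllability indices (Brunovský, 1970).

A *real modal matrix* is block diagonal with real blocks $[a]$ and $\begin{bmatrix}a&b\\-b&a\end{bmatrix}$. Such a matrix is normal. A pair is in *modal form* if its state matrix is diagonal or real modal. Its input matrix is unrestricted, so we take $G=I$.

We measure a transformation by
$$\chi(T,F)=\|T\|\,\big\|\operatorname{col}(T^{-1},FT^{-1})\big\|.$$
This number bounds both $\kappa(T)$ and $\|F\|$. If $T$ is scaled so that the second factor is one, the whole map $(x,u)\mapsto(Tx,u-Fx)$ has condition number at most $6\chi$.

### 3.2 Distance to Uncontrollability

Put $L(z)=[\,zI-A,\;-B\,]$. By Eising (1984), the relative distance from $(A,B)$ to the uncontrollable complex pairs is
$$\delta=\frac{\min_{z\in\mathbb C}\sigma_n(L(z))}{\|[A\;B]\|}\in(0,1],$$
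where $\sigma_n$ is the smallest singular value. We abbreviate
$$k=\min\{n,\delta^{-2}\},\qquad \ell=\log(2/\delta).$$

### 3.3 Eigenvector Assignment

Let $\Xi(z)=\operatorname{col}(X(z),Y(z))$ be an orthonormal basis of $\ker L(z)$, with $X(z)$ of size $n\times m$. For real systems we choose $\Xi(\bar z)=\overline{\Xi(z)}$. Then
$$AX(z)+BY(z)=zX(z). \tag{1}$$
The range of $X(z)$ consists of the vectors that feedback can turn into eigenvectors for the pole $z$ (Moore, 1976).

For prescribed poles, Kautsky et al. (1985) select well-conditioned eigenvectors from these ranges iteratively, and Tits and Yang (1996) do so by increasing a determinant. Even the best selection can be badly conditioned. Mehrmann and Xu (1996, 1997) showed that the sensitivity of pole placement depends on three quantities: the eigenvector condition number, the gain, and the distance to uncontrollability. Mehrmann and Xu (1998) then studied how to choose the poles, for one input and under additional assumptions. Theorem 1 below says that, for suitable poles, the third quantity controls the other two. We know of no earlier bound of this kind for general pairs.

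### 3.4 Diagonalization by Perturbation

Proving a conjecture of Davies (2007), Banks et al. (2021) showed that every matrix is within relative distance $\varepsilon\in(0,1)$ of one with eigenvector condition number at most $4n^{3/2}(1+1/\varepsilon)$. Banks et al. (2020) and Jain et al. (2021) treated real perturbations, and Colbrook (2026) gave a deterministic construction. These perturbations are not restricted to the form $BF$, so they change the plant. The bounds also grow with $n$.

## 4. Main results

**Theorem 1.** *Let $(A,B)$ be controllable.*

*(i) There are complex $T,F$ such that $T(A+BF)T^{-1}$ is diagonal and*
$$\chi(T,F)\lesssim k^{3/2}/\delta\le\delta^{-4}.$$

*(ii) If $(A,B)$ is real, there are real $T,F$ such that $T(A+BF)T^{-1}$ is a real modal matrix and*
$$\chi(T,F)\lesssim k^{9/2}\ell/\delta\le\delta^{-10}\log(2/\delta).$$

*In both cases the number of distinct poles is $\lesssim k$.*

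Dividing $A$ and $B$ by a common positive number changes neither $\delta$ nor the admissible $T,F$. In the proofs of this section and in the appendices, we therefore assume $\|[A\;B]\|=1$.

### 4.1 Complex Modal Transformations

The construction has three steps.

**(a)** Form the grid
$$Z=\Big\{\tfrac{\delta}{16}\big(p+\tfrac12+i(q+\tfrac12)\big):p,q\in\mathbb Z\Big\}\cap\{|z|\le4\}.$$
It is closed under conjugation and has $|Z|\lesssim\delta^{-2}$ points. Put $r=\min\{n,|Z|\}\lesssim k$.

**(b)** By Lemma 3 below, choose matrices $U_\lambda$, $\lambda\in Z$, each with orthonormal columns. They have $n$ columns in total, and some may be empty.

**(c)** Set $V=[X(\lambda)U_\lambda]_\lambda$, $K=[Y(\lambda)U_\lambda]_\lambda$, $T=V^{-1}$ and $F=KV^{-1}$.

The first lemma says that no direction is nearly orthogonal to all assignable eigenvectors. For a row vector $y\in\mathbb C^{1\times n}$, define
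$$f_y(z)=\|yX(z)\|,\qquad M(y)=\sup_{z\in\mathbb C}f_y(z).$$

**Lemma 2.** *Every row vector $y$ satisfies*
$$\|y\|\le\frac{6\sqrt k}{\delta}\,M(y),\qquad M(y)\le2\max_{z\in Z}f_y(z). \tag{2}$$

The proof differentiates the minimum-norm right inverse of $L(z)$, as in the $\bar\partial$ approach to the corona problem (Hörmander, 1967). The integrand in (5) is the curvature of an eigenvector bundle, in the spirit of Cowen and Douglas (1978).

**Proof.** Put $H=LL^*\succeq\delta^2I$ and $R(z)=(zI-A)^*H(z)^{-1}$. The projector onto $\ker L$ and its upper left block are
$$\Xi\Xi^*=I-L^*H^{-1}L,\qquad XX^*=I-(zI-A)^*H^{-1}(zI-A). \tag{3}$$
In particular, $f_y$ is continuous. Since $\partial H/\partial\bar z=zI-A$,
$$\frac{\partial R}{\partial\bar z}=H^{-1}-(zI-A)^*H^{-1}(zI-A)H^{-1}=XX^*H^{-1}.$$
For $|z|\ge2$ we have $\|H^{-1}\|\le(|z|-1)^{-2}$, and (1) gives $\|X\|\le1/|z|$. Also $R(z)=I/z+O(|z|^{-2})$. Green's formula on large discs therefore yields
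$$I=\frac1\pi\int_{\mathbb C}XX^*H^{-1}\,d^2z, \tag{4}$$
where $d^2z$ is area measure. Taking traces gives
$$n=\frac1\pi\int_{\mathbb C}\|X^*H^{-1/2}\|_F^2\,d^2z. \tag{5}$$

Multiplying (4) by $y$, we obtain
$$\|y\|\le M(y)\cdot\frac1\pi\int_{\mathbb C}\|X^*H^{-1}\|\,d^2z.$$
The region $|z|\ge2$ contributes at most $2\int_2^\infty(s-1)^{-2}ds=2$ to the last factor. The disc $|z|\le2$ contributes at most
$$\frac1{\pi\delta}\int_{|z|\le2}\|X^*H^{-1/2}\|\,d^2z\le\frac1\delta\min\Big\{\frac4\delta,\;2\sqrt n\Big\}\le\frac{4\sqrt k}{\delta}.$$
Here the first bound in the minimum is pointwise, and the second follows from (5) by Cauchy–Schwarz. This proves the first inequality in (2). The second is proved in Appendix A. ∎

The next lemma is a block version of the maximum-volume principle (Knuth, 1985; Goreinov and Tyrtyshnikov, 2001). Allowing rotations within each block turns the usual entrywise bound into a spectral-norm bound. This is what removes the dimension from our estimates.

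**Lemma 3.** *Let $X_1,\dots,X_p$ be matrices over $\mathbb R$ or $\mathbb C$, with $\nu$ rows and norm at most one. Suppose that $\|y\|\le\beta\max_j\|yX_j\|$ for all rows $y$ over the same field. Then there are matrices $U_j$ over that field, with orthonormal columns and possibly empty, such that $V=[X_jU_j]_j$ is invertible and the corresponding block rows $W_i$ of $V^{-1}$ satisfy*
$$\|W_iX_j\|\le2\quad\text{for all }i,j.$$
*They can be found by $\nu$ greedy steps and at most $\nu\log_2\beta$ column exchanges.*

**Proof.** Consider square matrices $V$ whose columns have the form $X_ju$ with $\|u\|=1$. Hadamard's inequality gives $|\det V|\le1$. By hypothesis, for every proper subspace some such column lies at distance at least $1/\beta$ from it. Greedy selection thus gives $|\det V|\ge\beta^{-\nu}$.

The vectors $u$ attached to one index $j$ are linearly independent. Orthonormalize them to obtain $U_j$. This does not decrease $|\det V|$, because the triangular Gram–Schmidt factor has diagonal entries of modulus at most one.

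Suppose that $|a^*W_iX_ju|>2$ for unit vectors $a,u$. Multiply $U_i$ on the right by a unitary matrix with first column $a$. Then $a^*W_i$ becomes a row of $V^{-1}$. By Cramer's rule, replacing the corresponding column of $V$ by $X_ju$ more than doubles $|\det V|$. Orthonormalize again and repeat. There can be at most $\nu\log_2\beta$ such exchanges. ∎

**Proof of Theorem 1(i).** By Lemma 2, Lemma 3 applies to the matrices $X(\lambda)$, $\lambda\in Z$, with $\beta=12\sqrt k/\delta$. For a unit vector $a$, the row $y=a^*W_\lambda$ satisfies $f_y\le2$ on $Z$. Hence (2) gives $\|W_\lambda\|\le24\sqrt k/\delta$. At most $r$ blocks are nonempty, so
$$\|V^{-1}\|\le24\sqrt{rk}/\delta,\qquad\|\operatorname{col}(V,K)\|\le\sqrt r.$$
By (1), $AV+BK=V\Lambda$ with $\Lambda=\operatorname{blkdiag}(\lambda I)_\lambda$. Step (c) therefore gives $T(A+BF)T^{-1}=\Lambda$ and $\chi\lesssim k^{3/2}/\delta$. ∎

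### 4.2 Real Modal Transformations

A real feedback requires nonreal eigenvectors to occur in conjugate pairs, and the exchanges in Lemma 3 do not respect this. We first select eigenvectors in the upper half-plane with a penalty that keeps them independent of their conjugates. We then show that real poles suffice to complete the basis.

Let $Z_+$ and $Z_-$ be the upper and lower halves of $Z$. For $h>0$, define the real grid
$$Z_h=\{jh:|jh|\le5\}\cup\{1/(jh):0<|jh|\le\tfrac12\},\qquad j\in\mathbb Z,$$
and put $M_h(y)=\max_{t\in Z_h}f_y(t)$.

**Lemma 4.** *Let $(A,B)$ be real and $0<h\le\delta/100$. Every real row $y$ can be written as $y=y_++\overline{y_+}$ with*
$$\max_{\lambda\in Z_-}f_{y_+}(\lambda)\lesssim\log(1/h)\big(M_h(y)+(h/\delta)^5M(y)\big).$$

The proof is in Appendix B.

**Proof of Theorem 1(ii).**

*Step 1: nonreal poles.* Put $w(\lambda)=1/(4r)$ on $Z_+$ and $w(\lambda)=1$ on $Z_-$. Apply Lemma 3 to the matrices $w(\lambda)X(\lambda)$, with $\beta=48r\sqrt k/\delta$. Set $V_\lambda=X(\lambda)U_\lambda$, and let $W_\lambda$ be the block rows of the inverse of $[V_\lambda]_{\lambda\in Z}$. Removing the weights gives
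$$\|W_\lambda X(z)\|\le2w(\lambda)/w(z),\qquad\lambda,z\in Z. \tag{6}$$
Every row $y$ equals $\sum_\lambda(yV_\lambda)W_\lambda$, a sum with at most $r$ nonzero terms. Thus (2) and (6) give
$$M(y)\le16r^2\max_{\lambda\in Z}\|yV_\lambda\|. \tag{7}$$

Let $V_+$ and $W_+$ collect the blocks with $\lambda\in Z_+$, so that $W_+V_+=I$. Since $\overline{V_\lambda}=X(\bar\lambda)\overline{U_\lambda}$, each block of $W_+\overline{V_+}$ has norm at most $1/(2r)$ by (6). Hence $\|W_+\overline{V_+}\|\le1/2$. With $V_c=[V_+\;\overline{V_+}]$, we obtain
$$\operatorname{col}(W_+,\overline{W_+})\,V_c=I+N,\qquad\|N\|\le\tfrac12.$$
So $W_c=(I+N)^{-1}\operatorname{col}(W_+,\overline{W_+})$ is a left inverse of $V_c$.

For $\lambda\in Z_+$, the right side of (6) is at most $2$. By (2), $\|W_\lambda X(z)\|\le4$ for all $z\in\mathbb C$, and $\|W_\lambda\|\le24\sqrt k/\delta$. Therefore
$$\|W_c\|\lesssim k/\delta,\qquad\|W_cX(t)\|\lesssim\sqrt k\quad(t\in\mathbb R). \tag{8}$$

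*Step 2: the remaining directions.* Let $y$ be a real row with $yV_+=0$, and split it by Lemma 4. For $\lambda\in Z_-$ we have $\|y_+V_\lambda\|\le f_{y_+}(\lambda)$. For $\lambda\in Z_+$, the relation $yV_\lambda=0$ gives
$$\|y_+V_\lambda\|=\|\overline{y_+}\,V_\lambda\|\le f_{y_+}(\bar\lambda).$$
Apply (7) to $y_+$ and use $M(y)\le2M(y_+)$. For an absolute constant $c_1$,
$$M(y)\le c_1k^2\log(1/h)\big(M_h(y)+(h/\delta)^5M(y)\big).$$

Take $h=c_2\delta^2$. Since $k^2\le\delta^{-4}$, the coefficient of $M(y)$ on the right is at most $c_1c_2^5\,\delta\log(1/(c_2\delta^2))$. For a sufficiently small absolute $c_2\le1/100$, this is at most $1/2$ for every $\delta\in(0,1]$. Absorbing that term and using (2), we get
$$\|y\|\lesssim k^{5/2}\ell\,\delta^{-1}M_h(y)\qquad\text{for real }y\text{ with }yV_+=0. \tag{9}$$

*Step 3: real poles.* The range of $V_c$ is closed under conjugation, so its orthogonal complement has a real orthonormal basis $Q$. If the complement is zero, the matrices $V_0,W_0$ below are empty.

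By (9), Lemma 3 applies over $\mathbb R$ to the matrices $Q^\top X(t)$, $t\in Z_h$. It yields a real matrix $V_0=[X(t)U_t]_t$ with $Q^\top V_0$ invertible. Since $|Z_h|\lesssim\delta^{-2}$, the number of nonempty blocks is $\lesssim k$.

Put $W_0=(Q^\top V_0)^{-1}Q^\top$. If $y$ is a real unit combination of the rows in one block of $W_0$, then $yV_+=0$ and $M_h(y)\le2$. By (9) and (8),
$$\|W_0\|\lesssim k^3\ell/\delta,\qquad\|W_cV_0\|\lesssim k.$$
Because $W_0V_c=0$ and $W_0V_0=I$, the square matrix $V=[V_c\;V_0]$ has inverse
$$V^{-1}=\operatorname{col}(W_c-W_cV_0W_0,\;W_0),\qquad\|V^{-1}\|\lesssim k^4\ell/\delta.$$

Form $K$ in the same way as $V$, with $Y$ in place of $X$. Then $\|\operatorname{col}(V,K)\|\lesssim\sqrt k$, and $AV+BK=V\Lambda$ with $\Lambda$ diagonal. Finally, replace each conjugate pair of columns $\xi,\bar\xi$ of $\operatorname{col}(V,K)$ by the adjacent columns $\sqrt2\operatorname{Re}\xi,\sqrt2\operatorname{Im}\xi$. This is a unitary change of basis, and it makes $\Lambda$ real modal. Now $T=V^{-1}$ and $F=KV^{-1}$ are real, and $\chi\lesssim k^{9/2}\ell/\delta$. ∎

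Three remarks follow from the theorem and its proof.

1. **Riccati recursion.** For a modal matrix $\Lambda$, the product $\Lambda^\top P\Lambda$ costs $O(n^2)$ operations. A Riccati stage therefore costs $O(n^2m+nm^2+m^3)$. This is the order obtained by Yang et al. (2025), with larger constants because $TB$ is dense. As in their method, the stage costs are transformed separately.
2. **Computation.** The construction is deterministic. In exact arithmetic it uses $O(n\delta^{-2}\ell)$ products, inversions and orthogonal factorizations, including singular value decompositions, of matrices of size at most $n+m$. Any positive lower bound for $\delta$ may replace $\delta$ throughout.
3. **Dimensions.** The dimensions can still enter through $\delta$. Bounding the integrand in (5) pointwise gives $n\le5m/\delta^2$, so $\delta$ is necessarily small when $n/m$ is large.

### 4.3 Poles in a Prescribed Disc

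The poles in Theorem 1 need not be stable. A modal transformation with poles of modulus at most $\rho$ satisfies $\|F\|\le\chi$ and $\|(A+BF)^j\|\le\chi\rho^j$. A feedback with moderate gain and overshoot is thus necessary for a well-conditioned modal form with such poles. Up to polynomial losses and a slightly larger disc, it is also sufficient.

**Theorem 5.** *Let $(A,B)$ be real and controllable, and put $a=\|[A\;B]\|$. Suppose that $0<\rho\le a$ and that a real $F_0$ satisfies*
$$\|F_0\|\le\gamma,\qquad\|(A+BF_0)^j\|\le\gamma\rho^j\quad(j\ge0).$$
*For every $\eta\in(0,1]$ there are real $T,F$ such that $T(A+BF)T^{-1}$ is real modal, all poles have modulus at most $\rho+\eta a$, and*
$$\chi(T,F)\le\big(2\gamma/(\delta\eta)\big)^{c},$$
*where $c$ is an absolute constant.*

The proof combines Theorem 1 with the classical reflection of poles by minimum-energy feedback.

**Proof.** Normalize $a=1$, and note that $\gamma\ge1$. Call a quantity *moderate* if it obeys a bound of the stated form.

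Take $T,F$ from Theorem 1(ii), scaled so that $\|\operatorname{col}(T^{-1},FT^{-1})\|=1$. Then $\tau=\|T\|$ is moderate, and it bounds the norms of $F$, $TB$ and $\Lambda=T(A+BF)T^{-1}$. The matrix $\Lambda$ has $p\lesssim\delta^{-2}$ distinct eigenvalues.

Put $g=\eta/(8p^2)$. Choose $s\in[\rho+\eta/2,\rho+\eta]$ at distance at least $g$ from every number $|\lambda\lambda'|^{1/2}$, where $\lambda,\lambda'$ are eigenvalues, possibly equal. This is possible because the excluded set has length at most $\eta/4$. After a permutation,
$$\Lambda=\operatorname{blkdiag}(\Lambda_1,\Lambda_2),\qquad TB=\operatorname{col}(B_1,B_2),$$
with $\|\Lambda_1\|<s$ and $\|\Lambda_2^{-1}\|\le1/(s+g)$. If $\Lambda_2$ is empty, we are done. Otherwise define
$$\Gamma=\sum_{j\ge0}s^{2j}(\Lambda_2^{-j-1}B_2)(\Lambda_2^{-j-1}B_2)^\top.$$
Then $\|\Gamma\|\le\tau^2/g^2$ and
$$\Lambda_2\Gamma\Lambda_2^\top=B_2B_2^\top+s^2\Gamma. \tag{10}$$

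To bound $\Gamma^{-1}$, fix a real vector $w$. Put $x_j=(A+BF_0)^jT^{-1}\operatorname{col}(0,w)$ and $v_j=(F_0-F)x_j$. The second block $w_j$ of $Tx_j$ satisfies $w_{j+1}=\Lambda_2w_j+B_2v_j$, and $\Lambda_2^{-j}w_j\to0$. Hence $w=-\sum_j\Lambda_2^{-j-1}B_2v_j$. By Cauchy–Schwarz and $1-\rho^2/s^2\ge\eta/4$,
$$\|w\|^4\le(w^\top\Gamma w)\sum_js^{-2j}\|v_j\|^2\le(w^\top\Gamma w)\,\frac{4\gamma^2(\gamma+\tau)^2}{\eta}\|w\|^2.$$
So $\Gamma$ is invertible and $\|\Gamma^{-1}\|$ is moderate.

Set $F_2=-B_2^\top\Lambda_2^{-\top}\Gamma^{-1}$ and $\Lambda_3=s^2\Lambda_2^{-\top}$. The matrix $\Lambda_3$ is real modal with norm less than $s$, and (10) gives
$$(\Lambda_2+B_2F_2)\Gamma=\Gamma\Lambda_3.$$
For eigenvalues $\lambda$ of $\Lambda_1$ and $\lambda'$ of $\Lambda_2$, the choice of $s$ gives $\big||\lambda|-s^2/|\lambda'|\big|\ge gs/\tau$. The equation
$$S\Lambda_3-\Lambda_1S=B_1F_2\Gamma$$
therefore has a unique solution, which is real. Both $\Lambda_1$ and $\Lambda_3$ are normal. Summing over the at most $p$ spectral projectors of $\Lambda_3$ gives $\|S\|\le p\tau\|B_1F_2\Gamma\|/(gs)$.

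The matrix $\Theta=\begin{bmatrix}I&S\\0&\Gamma\end{bmatrix}$ and its inverse thus have moderate norms. The pair $T'=\Theta^{-1}T$, $F'=F+[0\;F_2]T$ has moderate $\chi$ and yields the state matrix $\operatorname{blkdiag}(\Lambda_1,\Lambda_3)$. ∎

When $\rho+\eta a<1$, the resulting feedback is *diagonally strongly stable*. Agarwal et al. (2019) assume a controller of this kind in their regret bounds. Theorem 5 supplies one with dimension-free parameters.

## 5. Lower bounds and comparison

The modal form keeps a dense input matrix. The next theorem shows that this many parameters are essentially unavoidable. It covers every form described by finitely many polynomial equations and inequalities, including any union of sparsity patterns.

**Theorem 6.** *Let $2\le m\le n$, and let $\mathcal F$ be a semialgebraic set of real pairs of size $(n,m)$. Suppose that for each $\delta_0>0$ there is a finite $b(\delta_0)$ with the following property: every real pair with $\operatorname{rank}B=m$ and $\delta\ge\delta_0$ is mapped into $\mathcal F$ by a real feedback transformation with $\kappa(T)\le b(\delta_0)$. Then*
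$$\dim\mathcal F\ge(m-1)(n-m+1)-m^2.$$

**Proof.** We use standard facts on semialgebraic dimension (Bochnak et al., 1998). It does not increase under closure or under semialgebraic maps, and it is at most the dimension of the image plus the largest dimension of a fiber.

The first $n$ columns of the controllability matrix are independent on a nonempty open set of pairs. These pairs have the same controllability indices, so they lie in one feedback orbit. Fix $(A,B)$ in that orbit. Its stabilizer has dimension
$$(n^2+nm+m^2)-(n^2+nm)=m^2.$$
Let $\mathcal S$ consist of the state components $T$ of all transformations that map $(A,B)$ into $\mathcal F$. Its closure satisfies $\dim\overline{\mathcal S}\le\dim\mathcal F+m^2$.

Put $q=m-1$. For generic $C\in\mathbb R^{q\times n}$,
$$\operatorname{rank}CB=q,\qquad\operatorname{rank}\begin{bmatrix}zI-A&-B\\C&0\end{bmatrix}=n+q\quad\text{for all }z\in\mathbb C. \tag{11}$$
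Indeed, the second condition says that $CX(z)$ has rank $q$, and $X(z)$ has rank $m$ because $B$ does. For fixed $z$, it therefore fails in complex codimension two. As $z$ varies, the failing matrices $C$ remain in a proper algebraic subset.

Fix $C$ satisfying (11). Choose an input basis in which $CB=[0\;I_q]$. Let $C'$ have $n-q$ independent rows that annihilate the last $q$ columns of $B$. Then $S=\operatorname{col}(C',C)$ is invertible. In the coordinates $\operatorname{col}(x_1,x_2)=Sx$, feedback brings the system to
$$x_1^+=A_0x_1+A_{12}x_2+b_0v_1,\qquad x_2^+=v_2.$$
By (11), the single-input pair $(A_0,b_0)$ is controllable.

Scaling $x_1$ and $v_1$ by $\varepsilon$ replaces $A_{12}$ by $\varepsilon A_{12}$. As $\varepsilon\to0$, these systems converge to a controllable one, so their distances $\delta$ stay above some $\delta_0>0$. By hypothesis they are mapped into $\mathcal F$ with state transformations $T_\varepsilon$ of bounded condition number. We may take $\|T_\varepsilon\|=1$, compensating in $G$.

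A subsequence of $T_\varepsilon$ converges to an invertible $T_0$. Since $T_\varepsilon\operatorname{blkdiag}(\varepsilon I,I)S\in\mathcal S$, we get
$$T_0\operatorname{col}(0,C)\in\overline{\mathcal S}.$$
Thus the row spaces of the rank-$q$ matrices in $\overline{\mathcal S}$ include every generic $q$-dimensional subspace. These subspaces form a set of dimension $q(n-q)$, so $q(n-q)\le\dim\mathcal F+m^2$. ∎

The real modal pairs form a set of dimension $n(m+1)$. Its ratio to the lower bound tends to one as $m\to\infty$ and $n/m\to\infty$.

The Brunovsky pairs form a finite set. Whenever the lower bound is positive, even the optimal Brunovsky transformation therefore has unbounded condition number on some set $\{\delta\ge\delta_0\}$. This includes the size $n=15$, $m=4$ used in the experiments of Yang and Jones (2025).

**Example.** With one input, the gap between the two forms can be exponential. Consider $x_j^+=x_{j+1}/2$ for $j<n$, and $x_n^+=u$. Then $4L(z)L(z)^*$ dominates a tridiagonal Toeplitz matrix with eigenvalues
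$$1+4|z|^2-4|z|\cos\frac{j\pi}{n+1}\ge\sin^2\frac{\pi}{n+1}.$$
Hence $\delta\ge1/(n+1)$. The first row of a Brunovsky transformation annihilates $B,\dots,A^{n-2}B$, and it determines the other rows. So $T$ is a multiple of $\operatorname{diag}(1,2^{-1},\dots,2^{1-n})$, and $\kappa(T)=2^{n-1}$. In contrast, $u=x_1/2+v$ makes the state matrix half a cyclic permutation, which an orthogonal $T$ brings to real modal form.

Finally, the factor $1/\delta$ in Theorem 1 cannot be replaced by a smaller power valid for all $n$, even with constants that depend on $n$.

**Proposition 7.** *For each $n\ge3$ there are $c_n>0$ and real controllable single-input pairs with $\delta\to0$ such that every transformation to modal form has*
$$\kappa(T)\ge c_n\,\delta^{-(n-2)/(n-1)}.$$

**Proof.** For $0<\varepsilon\le1$, take
$$x_j^+=x_{j+1}\quad(j\le n-2),\qquad x_{n-1}^+=\varepsilon x_n,\qquad x_n^+=u.$$
Here $\|[A\;B]\|=1$, and $z=0$ shows that $\delta\le\varepsilon$. For $|z|\le2$, deleting the first column of $L(z)$ leaves a square matrix with determinant $\pm\varepsilon$ and norm at most $3$. For $|z|\ge2$, we have $\sigma_n(L(z))\ge1$. So $\delta\ge3^{1-n}\varepsilon$.

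Every closed-loop eigenvector is a multiple of $x=(1,z,\dots,z^{n-2},z^{n-1}/\varepsilon)^\top$ for some $z$. It satisfies
$$|x_{n-1}|/\|x\|\le\min\{|z|^{n-2},\varepsilon/|z|\}\le\varepsilon^{(n-2)/(n-1)}.$$
Row $n-1$ of any eigenvector matrix $V$ therefore has norm at most $\sqrt n\,\varepsilon^{(n-2)/(n-1)}\|V\|$. Hence $\kappa(V)\ge n^{-1/2}\varepsilon^{-(n-2)/(n-1)}$. Real modal matrices are unitarily diagonalizable, so the bound covers them too. ∎

## 6. Conclusion

Every controllable system can be brought to modal form by a feedback transformation whose gain and condition number are polynomial in $1/\delta$ alone. The transformation is real for real systems, and it gives the same order of Riccati complexity as the Brunovsky form. For $1\ll m\ll n$, no semialgebraic form with such a guarantee has substantially fewer parameters.

We do not claim that the dimension-free exponents $4$ and $10$ are sharp; Proposition 7 only excludes exponents below one. The results concern the conditioning of exact transformations. A rounding-error analysis of the construction, and a version that avoids scanning the whole grid, remain open.

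## References

Agarwal, N., Hazan, E., and Singh, K. (2019). Logarithmic regret for online control. arXiv:1909.05062.

Banks, J., Garza-Vargas, J., Kulkarni, A., and Srivastava, N. (2020). Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations. arXiv:2005.08930.

Banks, J., Kulkarni, A., Mukherjee, S., and Srivastava, N. (2021). Gaussian regularization of the pseudospectrum and Davies' conjecture. *Comm. Pure Appl. Math.*, 74.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Brunovský, P. (1970). A classification of linear controllable systems. *Kybernetika*, 6, 173–188.

Colbrook, M.J. (2026). Deterministic regularisation of the nonsymmetric eigenproblem. arXiv:2611.28614.

Cowen, M.J. and Douglas, R.G. (1978). Complex geometry and operator theory. *Acta Math.*, 141.

Davies, E.B. (2007). Approximate diagonalization. *SIAM J. Matrix Anal. Appl.*, 29, 1051–1064.

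Eising, R. (1984). Between controllable and uncontrollable. *Systems Control Lett.*, 4.

Goreinov, S.A. and Tyrtyshnikov, E.E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, 280.

Hörmander, L. (1967). Generators for some rings of analytic functions. *Bull. Amer. Math. Soc.*, 73.

Jain, V., Sah, A., and Sawhney, M. (2021). On the real Davies' conjecture. *Ann. Probab.*, 49.

Kautsky, J., Nichols, N.K., and Van Dooren, P. (1985). Robust pole assignment in linear state feedback. *Int. J. Control*, 41, 1129–1155.

Knuth, D.E. (1985). Semi-optimal bases for linear dependencies. *Linear Multilinear Algebra*, 17.

Mehrmann, V. and Xu, H. (1996). An analysis of the pole placement problem. I. The single-input case. *Electron. Trans. Numer. Anal.*, 4, 89–105.

Mehrmann, V. and Xu, H. (1997). An analysis of the pole placement problem. II. The multi-input case. *Electron. Trans. Numer. Anal.*, 5, 77–97.

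Mehrmann, V. and Xu, H. (1998). Choosing poles so that the single-input pole placement problem is well conditioned. *SIAM J. Matrix Anal. Appl.*, 19, 664–681.

Moore, B.C. (1976). On the flexibility offered by state feedback in multivariable systems beyond closed loop eigenvalue assignment. *IEEE Trans. Automat. Control*, 21.

Tits, A.L. and Yang, Y. (1996). Globally convergent algorithms for robust pole assignment by state feedback. *IEEE Trans. Automat. Control*, 41.

Yang, S. and Jones, C.N. (2025). Numerically reliable Brunovsky transformations. arXiv:2512.05910.

Yang, S., Ohtsuka, T., and Jones, C.N. (2025). Brunovsky Riccati recursion for linear model predictive control. arXiv:2503.15271.

## Appendix A. Proof of the Grid Inequality in Lemma 2

We compare $f_y$ with holomorphic functions, first near a finite point and then near infinity.

Let $E=[I\;0]$ be the projection onto the state. Fix $z$ and put $L^+=L(z)^*H(z)^{-1}$, so that $\|L^+\|\le1/\delta$. Then
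$$L(\zeta)=L(z)\big(I+(\zeta-z)L^+E\big).$$
Choose a unit vector $\xi\in\ker L(z)$ with $yE\xi=f_y(z)$. For $|\zeta-z|<\delta$, the vector $\xi(\zeta)=(I+(\zeta-z)L^+E)^{-1}\xi$ lies in $\ker L(\zeta)$. The holomorphic function $\psi_z(\zeta)=yE\xi(\zeta)$ therefore satisfies
$$\psi_z(z)=f_y(z),\qquad|\psi_z(\zeta)|\le\frac{f_y(\zeta)}{1-|\zeta-z|/\delta}. \tag{12}$$

Next put $\varphi(s)=y(I-sA)^{-1}B$, which is holomorphic for $|s|<1$. For $|z|\ge2$, the kernel of $L(z)$ is the graph of $(zI-A)^{-1}B$, a matrix of norm at most one. Hence
$$f_y(z)\le\frac{\|\varphi(1/z)\|}{|z|}\le\sqrt2\,f_y(z)\qquad(|z|\ge2). \tag{13}$$
The maximum principle now gives
$$\|\varphi(s)\|\le2\sqrt2\,M(y)\qquad(|s|\le\tfrac12). \tag{14}$$

Write $M=M(y)$, and assume $M>0$. By (13) and (14), $f_y\le(2\sqrt2/3)M<M$ for $|z|\ge3$. So $f_y$ attains the value $M$ at some $z$ with $|z|\le3$. There is a point $\zeta\in Z$ with $|\zeta-z|\le\delta/20$.

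By (12), $|\psi_z-M|\le3M$ on the disc of radius $\delta/2$ about $z$. Schwarz's lemma gives $|\psi_z(\zeta)|\ge0.7M$. Using (12) once more,
$$f_y(\zeta)\ge0.95\cdot0.7\,M>M/2.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 4

*Splitting.* Define
$$y_+=\frac y2+\frac1{2\pi i}\lim_{b\to\infty}\int_{-b}^{b}yR(t)\,dt.$$
The limit exists because $R(t)=I/t+O(t^{-2})$. Since $yR(t)$ is real, $y=y_++\overline{y_+}$.

Let $\operatorname{Im}\lambda<0$, let $\xi\in\ker L(\lambda)$ be a unit vector, and put $v=E\xi$. Then $L(t)\xi=(t-\lambda)v$. Since $R=EL^*H^{-1}$, identity (3) gives
$$(t-\lambda)R(t)v=v-X(t)\Xi(t)^*\xi.$$
The symmetric integral of $1/(t-\lambda)$ over $\mathbb R$ equals $-i\pi$. The two terms containing $yv$ in $y_+v$ therefore cancel, which leaves
$$f_{y_+}(\lambda)\le\frac1{2\pi}\int_{\mathbb R}\frac{f_y(t)}{|t-\lambda|}\,dt. \tag{15}$$

*Interpolation.* Let $g$ be holomorphic, possibly vector valued, and bounded by $b$ on the closed disc of radius $d$ about a real point $s$. Let $s_1,\dots,s_5$ be consecutive multiples of $h$ within distance $5h\le d/2$ of $s$. The Lagrange basis polynomials for these nodes are at most $5^4$ in modulus at $s$. Hermite's remainder formula bounds the interpolation error at $s$ by $(10h/d)^5b$. Thus
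$$\|g(s)\|\lesssim\max_j\|g(s_j)\|+(h/d)^5b. \tag{16}$$

Put $e=M_h(y)+(h/\delta)^5M(y)$. For $|t|\le4$, apply (16) to $\psi_t$ with $s=t$ and $d=\delta/2$. The nodes belong to $Z_h$, so (12) gives $f_y(t)\lesssim e$.

For $|t|>4$, apply (16) to $\varphi$ with $s=1/t$ and $d=1/4$. As nodes, take the first five multiples of $h$ that have the sign of $s$ and modulus at least $|s|$. Then $\max\{|s|,h\}\le|s_j|\le1/2$, and $1/s_j\in Z_h$. By (13) and (14),
$$f_y(t)\le|s|\,\|\varphi(s)\|\lesssim\frac{|s|}{\max\{|s|,h\}}M_h(y)+|s|h^5M(y).$$
Together, the two cases show that
$$f_y(t)\lesssim e\,\min\{1,1/(h|t|)\}\qquad(t\in\mathbb R).$$

Every $\lambda\in Z_-$ has $|\lambda|\le4$ and $|\operatorname{Im}\lambda|\ge\delta/32\ge h$. In (15), the range $|t|\le1/h$ therefore contributes $\lesssim e\log(1/h)$, and the range $|t|>1/h$ contributes $\lesssim e$. ∎
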